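# Functional Output Regression: Optimal Exponents in Oracle Inequalities for Arbitrary Bounded Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In functional output regression, each of $n$ output functions is typically seen at only $m$ locations. We determine how $n$ and $m$ govern the achievable error for an arbitrary uniformly bounded hypothesis class. We consider the square loss, bounded outputs, independent uniform locations and an unknown input distribution. Estimators are judged by the remainder in an oracle inequality with a constant leading factor. The optimal remainder is $\varepsilon^2$, where $\varepsilon$ solves
$$n\varepsilon^2=D(\varepsilon)+H(\varepsilon)/m .$$
Here $H$ is the local metric entropy of the class, and $D$ is a weighted count of the inputs at which the output function can be switched independently. For any $\delta>0$, our bounds match up to an additive $1/n$, a factor $(nm)^\delta$ in the number of functions, and constants depending on $\delta$, the leading factor included. No convexity, smoothness or kernel structure is needed. Within the same tolerances, every such problem is as hard as the harder of two extremes: $n$ fully observed functions, or $nm$ functions observed once each. We show that this principle fails for some linear classes if misspecification is excluded. Finally, we derive minimax exponents for a Sobolev kernel projection learning model and for outputs with a moving jump. The upper bound is information-theoretic and does not provide an efficient algorithm.

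## 1 INTRODUCTION

In medical imaging, speech analysis or the emulation of physical systems, the quantity to be predicted is often a whole curve. Functional output regression (FOR) learns such predictions from examples. The training curves are rarely available in full, so two budgets matter: the number $n$ of functions and the number $m$ of measurements on each. One would like to know which budget limits the accuracy, and at what point further measurements become useless.

Without inputs, the answer is classical. A $\beta$-smooth mean function is estimated at the rate $n^{-1}+(nm)^{-2\beta/(2\beta+1)}$ (Cai and Yuan, 2011). For nonlinear FOR, Bouche et al. (2021) introduced projection learning, which predicts coefficients on a dictionary. It accepts any vector-valued hypothesis class and handles partially observed outputs. Their guarantees cover one instance, kernel ridge regression with a fixed dictionary, for which they prove consistency when $m\asymp\sqrt n$. They leave open the analysis of growing dictionaries and the use of other hypothesis classes.

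In this paper we study the statistical question at the generality of their framework. In scalar regression, the optimal rate is given by Le Cam's equation $n\varepsilon^2=H(\varepsilon)$ (Le Cam, 1973; Birgé, 1983). In FOR, entropy alone cannot give the answer, because the information carried by one curve depends on the class. If the members of the class do not depend on the input, averaging full curves gives the rate $1/n$, however large the entropy is. If the outputs are constant functions, a curve is worth a single number. We show that one further quantity accounts for all the intermediate cases.

**Contributions.** We define a cube dimension $D$. For bounded classes and the square loss, we prove that the equation $n\varepsilon^2=D(\varepsilon)+H(\varepsilon)/m$ gives the best distribution-free remainder in an oracle inequality with a constant leading factor (Theorems 4.1 and 4.2). This holds up to constants, an additive $1/n$ and a factor $(nm)^\delta$ in the sample size. We deduce that there is at most one transition between sparse and dense sampling when $D$ and $H$ behave like powers of $\varepsilon$. Two counterexamples show that misspecification must be allowed and that the loss in sample size must depend on $m$. We then compute both quantities in two models.

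**Notations and context.** We write $[n]=\{1,\dots,n\}$ and $\Theta=[0,1]$. The norm of $\mathsf L^2(\Theta)$ is $\|\cdot\|$, and $\mathbb B_r=\{y\in \mathsf L^2(\Theta):\|y\|_\infty\le r\}$. The input space $\mathcal X$ is a measurable space with measurable singletons. For a probability $\nu$ on $\mathcal X$, we set $\|f\|_\nu^2=\int\|f(x)\|^2\,\mathrm d\nu(x)$. We write $\mathrm{KL}$, $\mathrm{I}$ and $\mathrm{Ent}$ for relative entropy, mutual information and Shannon entropy, with natural logarithms. The mean of a law $P$ on $\mathbb B_1$ is $\bar P$.

## 2 FUNCTIONAL OUTPUT REGRESSION

### 2.1 Observation model

Let $(\mathsf X,\mathsf Y)$ have an unknown law $\rho$ on $\mathcal X\times\mathbb B_1$, with input marginal $\rho_{\mathsf X}$ and regression function $f_\rho(x)=\mathbb E[\mathsf Y\mid \mathsf X=x]$. The outputs are bounded, but no regularity is imposed on them. Let $(x_i,y_i)_{i\in[n]}$ be i.i.d. with law $\rho$. In the *partially observed* setting, the sample is
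$$\big(x_i,\ (\theta_{ip},\,y_i(\theta_{ip}))_{p\in[m]}\big)_{i\in[n]},$$
where the locations $\theta_{ip}$ are i.i.d. uniform on $\Theta$ and independent of the pairs $(x_i,y_i)$. We write $m=\infty$ for the *fully observed* setting. Unless stated otherwise, $m$ is finite.

We make the following assumption throughout.

**Assumption 2.1.** The hypothesis class $\mathcal G$ is a nonempty set of measurable maps $\mathcal X\to\mathbb B_{1/2}$. Each of its members is the pointwise limit of a sequence from a fixed countable subclass.

*Remark.* The bound $1/2$ leaves room for noise. The second condition serves only to make our estimator measurable.

### 2.2 Optimal remainder

For $A\ge1$, we define
$$\mathcal M_A(n,m)=\inf_{\hat f}\ \sup_\rho\ \Big\{\mathbb E\|\hat f-f_\rho\|_{\rho_{\mathsf X}}^2-A\inf_{f\in\mathcal G}\|f-f_\rho\|_{\rho_{\mathsf X}}^2\Big\}.$$
The supremum is over all laws on $\mathcal X\times \mathbb B_1$. The infimum is over all estimators, which need not take values in $\mathcal G$. Thus $\mathcal M_A$ is the smallest remainder in an oracle inequality with leading factor $A$. This criterion suits dictionary methods, whose models are only approximations of $f_\rho$.

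We write $\mathcal M_\infty$ for the well-specified minimax risk, in which $\rho$ is restricted to satisfy $f_\rho\in\mathcal G$. We have $\mathcal M_\infty\le\mathcal M_A\le1$, and $\mathcal M_A(n,m)$ is nonincreasing in $A$, $n$ and $m$.

## 3 COMPLEXITY MEASURES

The first quantity is standard.

**Definition 3.1. (Local entropy)** $H(\varepsilon)$ is the supremum of $\log M$ over all finitely supported probabilities $\nu$ and all $f_1,\dots,f_M\in\mathcal G$ such that $\varepsilon\le\|f_i-f_j\|_\nu\le4\varepsilon$ for $i\ne j$.

The second one measures how many inputs must be visited, however well each curve is observed.

**Definition 3.2. (Cube dimension)** Let $\kappa\in[0,1/10]$ and $\varepsilon>0$. An *$(\varepsilon,\kappa)$-cube* of size $d\ge1$, edge $s\ge\varepsilon$ and height $\gamma$ consists of inputs $x_0,\dots,x_d$ and functions $y_0,y_1^\pm,\dots,y_d^\pm\in\mathbb B_{1/2}$ with two properties.

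1. For all $j\in[d]$, $\|y_j^+-y_j^-\|\ge s$ and $\|y_j^+-y_j^-\|_\infty\le\gamma$.
2. For every $\sigma\in\{\pm1\}^d$, some $f_\sigma\in\mathcal G$ satisfies
$$\|f_\sigma(x_0)-y_0\|\le\kappa\varepsilon,\qquad \|f_\sigma(x_j)-y_j^{\sigma_j}\|\le\kappa s\quad\text{for all }j\in[d].$$

The cube dimension $D_\kappa(\varepsilon)$ is the supremum of $d\,s^2/\gamma^2$ over all such cubes, and is $0$ if there is none.

*Remark.* Each input contributes a single switch, whatever the dimension of the outputs. The weight $s^2/\gamma^2\le1$ discounts switches that are concentrated on a small part of $\Theta$, since bounded noise hides them poorly. We call $x_0$ the *anchor*. It allows a cube with long edges to be given a small probability.

The *critical radius* is
$$\varepsilon_\kappa(n,m)=\sup\Big\{\varepsilon>0:\ n\varepsilon^2\le D_\kappa(\varepsilon)+\frac{H(\varepsilon)}m\Big\},$$
with $\sup\emptyset=0$.

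## 4 THEORETICAL ANALYSIS

The results of this section are proved in Section C of the Supplement.

### 4.1 Lower and upper bounds

**Theorem 4.1. (Lower bound)** Let $1\le A<\infty$ and $\kappa\le1/(10\sqrt A)$, or let $A=\infty$ and $\kappa=0$. For all $n,m\ge1$,
$$\mathcal M_A(n,m)\ \ge\ \tfrac1{20}\,\varepsilon_\kappa(400n,m)^2 .$$

Our main result is the converse.

**Theorem 4.2. (Upper bound)** For all $\kappa\in(0,1/10]$ and $\delta\in(0,1]$, there is a constant $C=C(\kappa,\delta)$ such that, for every class $\mathcal G$, all $n,m\ge1$ and all $N\ge Cn(nm)^\delta$,
$$\mathcal M_C(N,m)\ \le\ C\Big(\varepsilon_\kappa(n,m)^2+\frac1n\Big).$$

**Idea of the proof.** We take a Bayesian point of view and give the statistician a *hint*, namely a point of a net of $\mathcal G$ that is close to $f_\rho$. Suppose that the hint has entropy $h$. Among $T$ new curves, one reveals at most $h/T$ about it, and one measurement on that curve reveals at most $h/(Tm)$.

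The second fact allows us to complete the curve with a squared bias of order $h/(Tm)$. By the first fact, the completed curve depends only weakly on the hint. When $\mathcal G$ has no large cube, we show that this weak dependence confines $f_\rho$ to a set whose entropy is roughly $nh/T$. This set provides a cheaper hint, at the cost of a constant factor in accuracy. After $O(1/\delta)$ rounds, the hint is cheap enough to be dropped.

### 4.2 From sparse to dense sampling

The two theorems give a comparison that involves neither $D$ nor $H$.

**Corollary 4.1. (Reduction to the two extremes)** For all $1\le A<\infty$ and $\delta\in(0,1]$, there is $C=C(A,\delta)$ such that, for every class, all $n,m\geq 1$ and all $N\ge Cn(nm)^\delta$,
$$\mathcal M_C(N,m)\le C\big(\mathcal M_A(n,\infty)+\mathcal M_A(nm,1)+1/n\big),$$
$$\mathcal M_C(N,\infty)+\mathcal M_C(Nm,1)\le C\big(\mathcal M_A(n,m)+1/n\big).$$

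We say that a function of $\varepsilon$ has *order* $a\ge0$ if it is bounded outside every neighborhood of $0$ and equals $\varepsilon^{-a+o(1)}$ as $\varepsilon\to0$.

**Corollary 4.2. (Exponents)** Suppose that $H$ has order $b$ and that $D_\kappa$ has order $a$ for all $\kappa\in(0,1/10]$. Let $m=\lceil n^\zeta\rceil$ with $\zeta\ge0$, and set
$$r=\min\Big\{\frac2{2+a},\ \frac{2(1+\zeta)}{2+b}\Big\}.$$
For every finite $A$, we have $\mathcal M_A(n,m)\ge n^{-r-o(1)}$. For every $\delta>0$, there is a finite $A$ with $\mathcal M_A(n,m)=O(n^{-r+\delta})$. If $D_0$ also has order $a$, then $\mathcal M_\infty(n,m)=n^{-r+o(1)}$.

Additional measurements therefore improve the exponent until $m=n^{(b-a)/(2+a)}$, and not beyond.

### 4.3 Two necessary restrictions

The first inequality of Corollary 4.1 fails for the well-specified risk. A model may repeat all its parameters in a faint part of every curve. Full observation can exploit this copy, whereas a moderate number of measurements cannot.

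**Proposition 4.1.** For every integer $k\ge1$, there is a class $\mathcal G$, which is a linear image of a finite-dimensional cube, such that for all $n$,
$$\mathcal M_\infty(n,\infty)\le \frac kn,\qquad \mathcal M_\infty(n,1)\le\frac{8k^2}n,\qquad\text{and yet}\qquad \mathcal M_\infty(k^2,k)\ge\frac1{16}.$$

With $n=k^2$ and $m=k$, both extremes have risk $O(n^{-1/2})$, while the intermediate problem has constant risk. The next result shows that the factor $(nm)^\delta$ in Theorem 4.2 cannot be replaced by any function of $n$ alone.

**Proposition 4.2.** For every $N$, there is a finite class with $\mathcal M_\infty(N,\infty)\ge1/16$ and $\varepsilon_\kappa(n,m)^2\le2/n$ for all $n$, all $\kappa$ and all $m\ge\log|\mathcal G|$.

## 5 COMPARISONS AND INSTANTIATIONS

### 5.1 Related works

**Partially observed functions.** Beyond Cai and Yuan (2011), optimal rates are known for function-on-scalar linear models (Reimherr et al., 2019) and for functional linear regression (Yan and Yao, 2026). The latter work also discretizes the inputs, which we do not consider. The closest result for general classes is due to Yan and Yao (2023). They bound the error of least squares by a constant times the sum of the approximation error, $1/n$ and a Rademacher fixed point at sample size $nm$, up to logarithms. Their problem is mean estimation, which corresponds to a single input and hence to $D_\kappa=0$.

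**Hilbert-valued regression.** Rates are known for kernel methods (Caponnetto and De Vito, 2007; Li et al., 2023) and for specific classes of operators (Adcock et al., 2025; Hoang et al., 2026). Park and Muandet (2022) give entropy-based upper bounds. To our knowledge, matching exponents for arbitrary bounded classes were not available. The bounds of Bouche et al. (2021) have leading factor one and concern a computable estimator, so Theorem 4.2 does not contain them.

**Proof techniques.** Definition 3.2 is a scale-sensitive variant of the dimension of Natarajan (1989), designed for the lemma of Assouad (1983). Reducing the labels to short lists is central in multiclass learning (Brukhim et al., 2022; Cohen et al., 2025). Our Lemma A.3 adapts the counting of shattered patterns in Alon et al. (1997, 2021). The use of the chain rule follows Yang and Barron (1999) and the conditioning argument of Raghavendra and Tan (2012). Treating the test input as one of the sample inputs goes back to Haussler et al. (1994). The new ingredients are the covering bound of Proposition B.1 and its use to compress hints repeatedly.

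### 5.2 Kernel-based projection learning

Let $\mathcal X=[0,1]^q$, and let $(e_j)$ be its real trigonometric basis, ordered by frequency. For $\alpha>q/2$, consider the Sobolev kernel $k(x,x')=\sum_jj^{-2\alpha/q}e_j(x)e_j(x')$. Let $(\phi_l)$ be the Fourier basis of $\mathsf L^2(\Theta)$, and let $\beta>1/2$. We take
$$\mathcal G=\Big\{x\mapsto\sum_{l\ge1}h_l(x)\phi_l:\ \sum_ll^{2\beta}\|h_l\|_{\mathcal H_k}^2\le R^2\Big\},$$
with $R>0$ small enough for Assumption 2.1. This is the model of Bouche et al. (2021) for the separable kernel $k\,\mathrm{diag}(l^{-2\beta})$, with no limit on the size of the dictionary.

**Proposition 5.1.** For this class and $m=\lceil n^\zeta\rceil$,
$$\mathcal M_\infty(n,m)=n^{o(1)}\big(n^{-2\alpha/(2\alpha+q)}+(nm)^{-2\beta/(2\beta+1)}\big).$$

One measurement per function gives the best exponent when $\beta\ge\alpha/q$. Otherwise the transition occurs at $m=n^{(\alpha-q\beta)/(\beta(2\alpha+q))}$.

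### 5.3 Outputs with a moving jump

Let $\mathcal X=[0,1]^q$ and $\alpha\in(0,1]$. Consider the nonconvex class of maps $x\mapsto\frac12\mathbf 1_{[0,g(x)]}$, where $g:\mathcal X\to[0,1]$ satisfies $|g(x)-g(x')|\le|x-x'|^\alpha$.

**Proposition 5.2.** For this class and $m=\lceil n^\zeta\rceil$,
$$\mathcal M_\infty(n,m)=n^{o(1)}\big(n^{-\alpha/q}+(nm)^{-\alpha/(\alpha+q)}\big).$$

Once $m\ge n^{\alpha/q}$, the exponent is that of noiseless interpolation, although the curves are noisy. Without the weight $s^2/\gamma^2$ in Definition 3.2, this transition would be missed. Both propositions are proved in Section D of the Supplement.

## 6 CONCLUSION

For bounded FOR with the square loss, two quantities determine the optimal exponents in distribution-free oracle inequalities. The cube dimension sets the number of functions needed, and the local entropy sets the total number of measurements. We have not determined the smallest factor that can replace $(nm)^\delta$. Oracle inequalities with leading factor one, and efficient estimators attaining the critical radius, also remain to be studied.

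---

# SUPPLEMENTARY MATERIAL

Section A gathers three supporting lemmas. Section B proves the covering bound on which the upper bound rests. Sections C and D contain the proofs for Sections 4 and 5.

For a finite family of inputs $(x_i)_{i\in S}$, possibly with repetitions, we identify $f\in\mathcal G$ with the map $i\mapsto f(x_i)$. We write $\|g\|_S^2=|S|^{-1}\sum_{i\in S}\|g(i)\|^2$ and $\mathrm{dist}_S(g)=\inf_{f\in\mathcal G}\|g-f\|_S$.

## A SUPPORTING RESULTS

### A.1 The inputs of a cube are separated

**Lemma A.1.** In a cube of edge $s$, we have $\sup_{f\in\mathcal G}\|f(x_i)-f(x_j)\|\ge3s/10$ for all $0\le i<j\le d$. In particular, the inputs are distinct.

*Proof.* Let $\sigma$ and $\sigma'$ differ only at $j$. The functions $f_\sigma$ and $f_{\sigma'}$ differ by at least $(1-2\kappa)s$ at $x_j$, and by at most $2\kappa s$ at $x_i$. Hence one of them satisfies $\|f(x_i)-f(x_j)\|\ge(1-4\kappa)s/2$. ∎

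### A.2 Means of laws with small relative entropy

Let $[y]$ be the pointwise truncation of $y$ to $[-1/2,1/2]$. For $u\in\mathbb B_{1/2}$, define the closed convex set $\mathrm{Box}(u,\gamma)=\{y\in\mathbb B_{1/2}:\|y-u\|_\infty\le\gamma\}$.

**Lemma A.2.** Let $Q$ be a finitely supported law on $\mathbb B_1$, let $J,\gamma>0$ and let $n\ge1$. There is a set $\mathcal U\subset\mathbb B_{1/2}$ with
$$\log|\mathcal U|\le2+18\log(32n)\,J/\gamma^2$$
such that, whenever $\mathrm{KL}(P\|Q)\le J$, the function $[\bar P]$ is within $\mathsf L^2$ distance $n^{-1/2}$ of $\mathrm{Box}(u,\gamma)$ for some $u\in\mathcal U$. If $\gamma^2\ge2J$, one can take $|\mathcal U|=1$.

*Proof.* Pinsker's inequality gives $\|\bar P-\bar Q\|_\infty\le\sqrt{2J}$. So $\mathcal U=\{[\bar Q]\}$ works if $\gamma^2\ge2J$, and it trivially works if $\gamma\ge1$.

Otherwise, let $k=\lceil8\log(32n)/\gamma^2\rceil\le9\log(32n)/\gamma^2$. Let $E_P$ be the set of $k$-tuples of functions whose average is within $\gamma/2$ of $\bar P$ outside a subset of $\Theta$ of measure at most $1/(8n)$. By Hoeffding's inequality, the expected measure of the exceptional set under $P^{\otimes k}$ is at most $2e^{-k\gamma^2/8}\le1/(16n)$. Hence $P^{\otimes k}(E_P)\ge1/2$. Data processing gives
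$$kJ\ge\tfrac12\log\big(1/Q^{\otimes k}(E_P)\big)-\log2,$$
so that $Q^{\otimes k}(E_P)\ge e^{-2kJ}/4$.

Among the laws with $\mathrm{KL}(\cdot\|Q)\le J$, take a maximal family whose sets $E_{P'}$ are pairwise disjoint. It has at most $4e^{2kJ}$ members. Let $\mathcal U$ consist of their truncated means. Each $E_P$ meets $E_{P'}$ for some $P'$ in the family. Then $|[\bar P]-[\bar P']|\le\gamma$ outside a set of measure $1/(4n)$, and the difference is at most $1$ on that set. ∎

### A.3 Shortening lists of labels

Let $Z$ be a finite set. Each $z\in Z$ has at most $k$ possible labels, equipped with a symmetric irreflexive relation called *far*. A *pattern* is a subset $Z'\subset Z$ together with an unordered far pair of labels at each of its points. Its size is $|Z'|$. A family of partial labelings of $Z$ *shatters* the pattern if each of the $2^{|Z'|}$ selections is the restriction of a member of the family.

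**Lemma A.3.** Let $\mathcal F$ be a finite family of partial labelings that shatters no pattern of size greater than $\Delta$, and let $v\ge2$ be an integer. Then $\mathcal F$ can be split into at most
$$\exp\big(\Delta\log^2(1+|Z|k^2)/\log v\big)$$
parts with the following property. For each part and each $z$, there is a list of fewer than $v$ labels such that every label given to $z$ by a member of the part is not far from some label in the list.

*Proof.* For $\mathcal F'\subset\mathcal F$, let $\chi(\mathcal F')$ be the number of patterns shattered by $\mathcal F'$. Every nonempty family shatters the empty pattern, and $\chi(\mathcal F)\le(1+|Z|k^2)^\Delta$. Let $\mathcal F'_{z,y}$ be the subfamily that gives label $y$ to $z$. If $y_1,\dots,y_j$ are pairwise far, then
$$\sum_{i\le j}\chi(\mathcal F'_{z,y_i})\le\chi(\mathcal F').\tag{1}$$
Indeed, a pattern shattered by exactly $e\ge1$ of these subfamilies does not involve $z$. The family $\mathcal F'$ shatters this pattern and $\binom e2$ extensions of it to $z$, and $1+\binom e2\ge e$.

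Call a label $y$ at $z$ *heavy* for $\mathcal F'$ if $\chi(\mathcal F'_{z,y})>\chi(\mathcal F')/v$. By (1), a maximal set of pairwise far heavy labels at $z$ has fewer than $v$ elements. We take it as the list of $\mathcal F'$ at $z$.

Given $\pi\in\mathcal F$, start from $\mathcal F'=\mathcal F$. As long as some label $\pi(z)$ is not heavy, record $(z,\pi(z))$ and replace $\mathcal F'$ by $\mathcal F'_{z,\pi(z)}$. The family always contains $\pi$, and each step divides $\chi$ by at least $v$. So there are at most $\Delta\log(1+|Z|k^2)/\log v$ steps.

Group the members of $\mathcal F$ by their records. There are at most $(1+|Z|k)^t$ records of length at most $t$, which gives the stated count. A record determines the final family, and the lists of that family have the required property by maximality. ∎

## B A COVERING BOUND

**Proposition B.1.** Let $\kappa\in(0,1/10]$, let $L,n\ge1$ be integers, and let $\eta\ge n^{-1/2}$ and $J\ge1/n$. Assume that $D_\kappa(\varepsilon)<n\varepsilon^2$ for all $\varepsilon\ge\eta$.

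Fix inputs $(x_i)_{i\in S}$, finitely supported laws $(Q_i)_{i\in S}$ on $\mathbb B_1$, and $\ell\ge8+\log(n|S|)$. Let $\mathcal C$ be a finite family of maps $S\to\mathbb B_1$. Suppose that each $c\in\mathcal C$ comes with $f_c\in\mathcal G$ and laws $P_{c,i}$ such that
$$\bar P_{c,i}=c(i),\qquad\frac1{|S|}\sum_{i\in S}\mathrm{KL}(P_{c,i}\|Q_i)\le J,\qquad\|c-f_c\|_S\le\eta .$$
Then $\mathcal C$ can be split into at most $\exp\big(C\ell^3(nJ)^{1+2/L}\big)$ parts of $\|\cdot\|_S$-diameter at most $C\eta$, where $C=C(\kappa,L)$.

*Proof.* **Levels.** We first turn the bounds on averages into pointwise bounds. For $\tau\in\{1,2,4,\dots\}$, let
$$S_\tau(c)=\big\{i\in S:\ \|c(i)-f_c(x_i)\|\le2\tau\eta,\ \ \mathrm{KL}(P_{c,i}\|Q_i)\le4\tau^2J\big\}.$$
These sets increase with $\tau$. By Markov's inequality, $S_1(c)$ is nonempty and $S_\tau(c)=S$ for $\tau\ge\sqrt{|S|}$. Thus at most $\ell$ levels are needed.

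Let $\tau_c(i)$ be the first level containing $i$. If $\tau_c(i)>1$, one of the two conditions fails at level $\tau_c(i)/2$. Therefore
$$\tau_c(i)^2\le1+\frac{\|c(i)-f_c(x_i)\|^2}{\eta^2}+\frac{\mathrm{KL}(P_{c,i}\|Q_i)}J,\qquad\text{so}\qquad\frac1{|S|}\sum_i\tau_c(i)^2\le3.\tag{2}$$

For each $\tau$ and $\gamma$, Lemma A.2 gives sets $\mathcal U_i(\tau,\gamma)$ with
$$\log|\mathcal U_i(\tau,\gamma)|\le2+72\ell\tau^2J/\gamma^2,\tag{3}$$
which are singletons when $\gamma^2\ge8\tau^2J$. Truncating $c(i)$ does not increase its distance to $f_c(x_i)$. Hence
$$i\in S_\tau(c)\ \Longrightarrow\ f_c(x_i)\text{ is within }3\tau\eta\text{ of }\mathrm{Box}(u,\gamma)\text{ for some }u\in\mathcal U_i(\tau,\gamma).\tag{4}$$

Call a subfamily of $\mathcal C$ *$(r,\lambda)$-listed at level $\tau$* if there are lists $\Lambda_i\subset\mathbb B_{1/2}$, each of size at most $e^r$, such that $f_c(x_i)$ is within $\lambda\tau\eta$ of $\Lambda_i$ for every member $c$ and every $i\in S_\tau(c)$. Taking $\gamma=\tau\eta$ in (3) and (4) shows that $\mathcal C$ is $(r_0,4)$-listed at every level, with $r_0=80\ell nJ$.

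**Anchors.** For each $c$, choose $i_0\in S_1(c)$ and an element $y_0$ of the level-one list at $i_0$ with $\|f_c(x_{i_0})-y_0\|\le4\eta$. Grouping by $(i_0,y_0)$ splits $\mathcal C$ into at most $|S|e^{r_0}$ parts. We now work within one of them, at a fixed level $\tau$.

**One reduction step.** Consider an $(r,\lambda)$-listed subfamily with $r\ge\ell$ and $\lambda\ge4$. Let $\gamma$ be such that $\max_i|\mathcal U_i(\tau,\gamma)|\le e^r$, and let $v\ge2$ be an integer.

Put $Z=\{(i,u):i\in S,\ u\in\mathcal U_i(\tau,\gamma)\}$. The labels at $(i,u)$ are the $\mathsf L^2$ projections of the elements of $\Lambda_i$ onto $\mathrm{Box}(u,\gamma)$. There are at most $k=e^r$ of them, and any two differ by at most $2\gamma$ in supremum norm. Also, $\log(1+|Z|k^2)\le4r$.

Each member $c$ defines a partial labeling as follows. For $i\in S_\tau(c)$, choose $u$ as in (4), and label $(i,u)$ with the projection of an element of $\Lambda_i$ nearest to $f_c(x_i)$. Projections are 1-Lipschitz, so this label is within $(\lambda+3)\tau\eta\le2\lambda\tau\eta$ of $f_c(x_i)$.

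Set $\varepsilon=2\lambda\eta/\kappa$ and $s=\tau\varepsilon$. Declare two labels far if their distance is at least $s$. The label errors are at most $\kappa s$, and the error at the anchor is at most $4\eta\le\kappa\varepsilon$. So a shattered pattern of size $d\geq 1$, together with $(x_{i_0},y_0)$, is an $(\varepsilon,\kappa)$-cube of edge $s$ and height $2\gamma$. Since $\varepsilon\ge\eta$, we get $ds^2/(2\gamma)^2<n\varepsilon^2$, that is, $d<4n\gamma^2/\tau^2$.

Lemma A.3 now splits the subfamily into at most
$$\exp\Big(\frac{64\,n\gamma^2r^2}{\tau^2\log v}\Big)\tag{5}$$
parts. In each part, merge over $u$ the lists at the points $(i,u)$. The merged list at $i$ has at most $(v-1)|\mathcal U_i(\tau,\gamma)|$ elements. It approximates $f_c(x_i)$ within $2\lambda\tau\eta+s\le(3\lambda/\kappa)\tau\eta$.

**Iteration.** Let $K=(80nJ)^{1/L}$ and $r_j=\ell K^{L-j}$ for $0\le j\le L$. For $j=1,\dots,L$, apply the reduction step to every current part with
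$$r=r_{j-1},\qquad\gamma^2=288\,\ell\tau^2J/r_j,\qquad v=\lceil e^{r_j/2}\rceil .$$
By (3), $\log|\mathcal U_i(\tau,\gamma)|\le2+r_j/4\le r_j/2$, so the new lists have size at most $e^{r_j}$. The exponent in (5) is $O(K^2\ell nJ)$.

Apply the step once more with $r=\ell$, $\gamma^2=8\tau^2J$ and $v=2$. The exponent in (5) is $O(\ell^2nJ)$, and every list now has at most one element. The final accuracy parameter is $\lambda_*=4(3/\kappa)^{L+1}$.

**Conclusion.** Take the common refinement of these partitions over all levels. Including the choice of the anchor, the logarithm of the number of parts is $O(LK^2\ell^3nJ)$. If $c$ and $c'$ lie in the same part, the level $\max\{\tau_c(i),\tau_{c'}(i)\}$ gives
$$\|f_c(x_i)-f_{c'}(x_i)\|\le2\lambda_*\eta\max\{\tau_c(i),\tau_{c'}(i)\}.$$
By (2), $\|c-c'\|_S\le(2\sqrt6\,\lambda_*+2)\eta$. ∎

## C PROOFS FOR SECTION 4

### C.1 Proof of Theorem 4.1

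We use the following form of Assouad's lemma. Let $(\rho_\sigma)_{\sigma\in\{\pm1\}^d}$ share the input law $\nu$, and let $x_1,\dots,x_d$ be distinct inputs. Suppose that flipping $\sigma_j$ moves $f_{\rho_\sigma}(x_j)$ by at least $s$, and moves the law of the sample by at most $w$ in total variation. Then every estimator has risk, averaged over $\sigma$, at least
$$(1-w)\,\frac{s^2}4\sum_j\nu(x_j).\tag{6}$$
This follows by pairing neighbors and using $\|y-y'\|^2+\|y-y''\|^2\ge\|y'-y''\|^2/2$.

If $400n\varepsilon^2\le D_\kappa(\varepsilon)+H(\varepsilon)/m$, then one of the next two lemmas applies. This proves the theorem.

**Lemma C.1.** Let $A$ and $\kappa$ be as in Theorem 4.1. If $D_\kappa(\varepsilon)\ge200n\varepsilon^2$, then $\mathcal M_A(n,\infty)\ge\varepsilon^2/20$.

*Proof.* Take a cube with $ds^2/\gamma^2\ge100n\varepsilon^2$. We may assume $\gamma\le1$. Its inputs are distinct by Lemma A.1. Give mass $\varepsilon^2/(2ds^2)$ to each $x_j$ with $j\geq 1$, and the remaining mass to $x_0$. Under $\rho_\sigma$, the output at $x_0$ is $y_0$, and the output at $x_j$ is
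$$\frac{y_j^++y_j^-}2+\xi\,\frac{y_j^+-y_j^-}{2\gamma},$$
where $\xi$ is a random sign with mean $\sigma_j\gamma$. This output lies in $\mathbb B_1$ and has mean $y_j^{\sigma_j}$.

The Hellinger affinity between the samples under neighboring laws is at least $1-n\nu(x_j)\gamma^2\ge1-1/200$. Their total variation distance is thus at most $1/10$. By (6), the risk is at least $9\varepsilon^2/80$ for some $\sigma$. The squared approximation error is at most $\frac32\kappa^2\varepsilon^2$. It vanishes if $\kappa=0$, and otherwise its product with $A$ is at most $3\varepsilon^2/200$. ∎

**Lemma C.2.** If $H(\varepsilon)\ge200nm\varepsilon^2$, then $\mathcal M_\infty(n,m)\ge\varepsilon^2/20$.

*Proof.* Take $\nu$ and $f_1,\dots,f_M$ as in Definition 3.1, with $\log M\ge200nm\varepsilon^2$. Divide $\Theta$ into $G$ equal cells. Let $U$ be constant on each cell, with independent values uniform on $[-1,1]$. Under $\rho_j$, let $\mathsf X\sim\nu$ and
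$$\mathsf Y(\theta)=\mathrm{sign}\big(f_j(\mathsf X)(\theta)-U(\theta)\big).$$
The regression function is $f_j$. Two locations on the same curve share a cell with probability at most $nm^2/G$. Letting $G\to\infty$, we may therefore treat the measurements as conditionally independent signs.

Two signs with means $t,t'\in[-1/2,1/2]$ have relative entropy at most $\frac43(t-t')^2$. The relative entropy between any two sample laws is thus at most $22nm\varepsilon^2\le\frac18\log M$. By Fano's inequality if $M\ge3$, and Pinsker's inequality if $M=2$, every test errs with average probability at least $1/5$. Selecting the $f_j$ nearest to an estimator shows that its risk is at least $(\varepsilon/2)^2/5$ for some $j$. ∎

### C.2 Proof of Theorem 4.2

Set $\varepsilon_*^2=\varepsilon_\kappa(n,m)^2+1/n$. We may assume $\varepsilon_*<1$. By the definition of the critical radius,
$$D_\kappa(\varepsilon)<n\varepsilon^2\quad\text{and}\quad H(\varepsilon)<nm\varepsilon^2\qquad\text{for all }\varepsilon\ge\varepsilon_*.\tag{7}$$
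Fix $L=\lceil6/\delta\rceil$. In this subsection, constants depend only on $\kappa$ and $\delta$.

**Lemma C.3.** For every finite family of inputs $S$, the class $\mathcal G$ has an $\varepsilon_*$-net for $\|\cdot\|_S$ with at most $e^{2nm}$ points. Moreover, for $j\ge1$, every ball of radius $2^j\varepsilon_*$ contains at most $\exp(nm4^j\varepsilon_*^2/3)$ points of this net.

*Proof.* Consider an $\varepsilon_*$-separated subset of $\mathcal G$ of diameter at most $2^j\varepsilon_*$, with $j\ge2$. If $j=2$, it has at most $e^{H(\varepsilon_*)}$ points. If $j\ge3$, a maximal $2^{j-2}\varepsilon_*$-separated subset splits it into at most $e^{H(2^{j-2}\varepsilon_*)}$ sets of diameter at most $2^{j-1}\varepsilon_*$. By induction and (7), the logarithm of its cardinality is at most $nm4^{j-1}\varepsilon_*^2/3$. Since $\mathcal G$ has diameter at most $1$, a maximal $\varepsilon_*$-separated subset of $\mathcal G$ has both properties. ∎

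#### C.2.1 A finite Bayesian problem

Fix inputs $(x_i)_{i\in S}$ with $|S|=N+1$, and a finite partition of $\Theta$ into equal cells. A parameter $\omega$ assigns to each $i\in S$ a law $\omega_i$ on the functions of $\mathbb B_1$ that are constant on the cells. Write $\mu(i)=\bar\omega_i$.

Let $I_1,\dots,I_{N+1}$ be a uniformly random ordering of $S$. At each time $t\le N$, a function $Y_t$ is drawn from $\omega_{I_t}$, independently of the earlier draws. We observe $I_t$ and a block $O_t$ of $m$ measurements, which are independent given $Y_t$. Each measurement consists of a uniform cell and a sign whose mean is the value of $Y_t$ on that cell. Put
$$\mathcal D_t=(I_j,O_j)_{j\le t},\qquad S_t=S\setminus\{I_1,\dots,I_t\},\qquad\ell=8+\log(n(N+1)).$$
The data take finitely many values, and $S_N=\{I_{N+1}\}$.

**Proposition C.1.** There are constants $C_1,C_2$ such that, if $N\ge C_1\ell^4(nm)^{3/L}n$, then for every finitely supported prior on $\omega$,
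$$\mathbb E\big\|\mu-\mathbb E[\mu\mid\mathcal D_N]\big\|_{S_N}^2\le C_2\big(\mathbb E\,\mathrm{dist}_S(\mu)^2+\varepsilon_*^2\big).$$

We fix such a prior and introduce some notation. Write $\|g\|_{(t)}=(\mathbb E\|g\|_{S_t}^2)^{1/2}$. For $t'\ge t$, conditionally on $(\omega,\mathcal D_t)$, the set $S_{t'}$ is a uniformly random subset of $S_t$ of fixed size. Thus $\|g\|_{(t')}=\|g\|_{(t)}$ whenever $g$ is a function of $(\omega,\mathcal D_t)$. In particular, $\mathbb E\,\mathrm{dist}_{S_t}(\mu)^2\le\mathbb E\,\mathrm{dist}_S(\mu)^2$. Our target accuracy is
$$\xi=\varepsilon_*+\big(\mathbb E\,\mathrm{dist}_S(\mu)^2\big)^{1/2}.$$

A *hint at time $t$* is a function $W$ of $(\omega,\mathcal D_t)$ that takes at most $e^{2nm}$ values for each value of $\mathcal D_t$. Its *entropy* is $\mathrm{Ent}(W\mid\mathcal D_t)$, and its *error* is
$$e_t(W)=\big\|\mu-\mathbb E[\mu\mid W,\mathcal D_t]\big\|_{(t)}.$$
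A hint remains a hint at later times, and neither its entropy nor its error increases. We write $e_t$ for the error without a hint. We must show that $e_N\le C\xi$.

#### C.2.2 Completing curves and compressing hints

In the next two lemmas, $W$ is a hint at time $t_0$ with entropy at most $h$, and $T\ge1$ is an integer with $t_0+T\le N$.

**Lemma C.4. (Completion)** There are a time $t\in[t_0,t_0+T)$ and finitely supported laws $Q_i$ and $P_{W,i}$ on $\mathbb B_1$, for $i\in S_t$, with the following properties. The laws $Q_i$ depend only on $\mathcal D_t$, and the laws $P_{W,i}$ only on $(W,\mathcal D_t)$. With $c_W(i)=\bar P_{W,i}$ and $J_W=|S_t|^{-1}\sum_{i\in S_t}\mathrm{KL}(P_{W,i}\|Q_i)$, we have
$$\mathbb EJ_W\le\frac hT,\qquad\|\mu-c_W\|_{(t)}\le e_{t_0}(W)+\sqrt{\frac{2h}{Tm}}.\tag{8}$$
Moreover,
$$e_{t_0+T}\le e_{t_0}(W)+2\sqrt{2h/T}.\tag{9}$$

*Proof.* By the chain rule, some $t\in[t_0,t_0+T)$ satisfies $\mathrm I(W;O_{t+1}\mid\mathcal D_t,I_{t+1})\le h/T$. Apply the chain rule again within this block. There is $p\in\{0,\dots,m-1\}$ such that measurement $p+1$ has mutual information at most $h/(Tm)$ with $W$, conditionally on
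$$\mathcal V=(\mathcal D_t,\ I_{t+1},\ \text{the first }p\text{ measurements of }O_{t+1}).$$
Define the completed curves $\hat Y=\mathbb E[Y_{t+1}\mid\mathcal V]$ and $\hat Y'=\mathbb E[Y_{t+1}\mid\mathcal V,W]$.

The cell of measurement $p+1$ is uniform and independent of $(\mathcal V,W,Y_{t+1})$. On that cell, the mean of the sign is $\hat Y$ given $\mathcal V$, and $\hat Y'$ given $(\mathcal V,W)$. Pinsker's inequality therefore gives
$$\mathbb E\|\hat Y-\hat Y'\|^2\le\frac{2h}{Tm}.\tag{10}$$

Let $Q_i$ be the law of $\hat Y$ given $\mathcal D_t$ and $I_{t+1}=i$. Let $P_{W,i}$ be its law when we also condition on $W$. The index $I_{t+1}$ is uniform on $S_t$ given $(\omega,\mathcal D_t)$. By data processing,
$$\mathbb EJ_W=\mathrm I(W;\hat Y\mid\mathcal D_t,I_{t+1})\le h/T.$$
By the tower property, $\mathbb E[\hat Y'\mid W,\mathcal D_t,I_{t+1}=i]=\mathbb E[\mu(i)\mid W,\mathcal D_t]$. Jensen's inequality and (10) then give
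$$\big\|c_W-\mathbb E[\mu\mid W,\mathcal D_t]\big\|_{(t)}^2\le\frac{2h}{Tm},$$
which proves (8).

Finally, $\bar Q_i=\mathbb E[\mu(i)\mid\mathcal D_t]$, and $\|c_W(i)-\bar Q_i\|^2\le2\,\mathrm{KL}(P_{W,i}\|Q_i)$ by Pinsker's inequality. Together with (8), this proves (9). ∎

**Lemma C.5. (Compression)** There is a constant $C_3\ge1$ such that, with $\Gamma=C_3\ell^3(nm)^{2/L}$, some hint $W'$ at time $t_0+T$ has entropy at most $\Gamma(1+nh/T)$ and satisfies
$$e_{t_0+T}(W')\le C_3\Big(e_{t_0}(W)+\xi+\sqrt{h/(Tm)}\Big).$$

*Proof.* Apply Lemma C.4 and fix the value of $\mathcal D_t$. For each possible value $w$ of $W$, let $j,k\ge0$ be the least integers such that
$$J:=2^j/n\ge J_w,\qquad\eta:=2^k\varepsilon_*>\mathrm{dist}_{S_t}(c_w).$$
Then $nJ\le1+2nJ_w$ and $\eta\le\varepsilon_*+2\,\mathrm{dist}_{S_t}(c_w)\le4$. In particular, $k$ takes at most $\ell$ values.

Group the values $w$ by $(j,k)$. If $J<m$, split the group by applying Proposition B.1 to the maps $c_w$, which is allowed by (7). If $J\ge m$, split it into singletons, of which there are at most $e^{2nm}\le e^{2nJ}$. In both cases we obtain at most $\exp(C\ell^3(nm)^{2/L}nJ)$ parts. On each part, the maps $c_w$ have diameter at most $C\eta$.

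Let $W'$ record $j$, $k$ and the part containing $W$. It is a function of $(W,\mathcal D_t)$, hence a hint. Recall that $\mathrm{Ent}(V)\le\mathbb E\log(1/\pi(V))$ for any weights $\pi$ summing to at most one. We use the weight $2^{-j-1}$ for $j$, and uniform weights for $k$ and for the part. Since $j+1\le nJ$, this gives
$$\mathrm{Ent}(W'\mid\mathcal D_t)\le C\ell^3(nm)^{2/L}\,\mathbb E[nJ]\le C\ell^3(nm)^{2/L}(1+2nh/T).$$

Choose a representative map $c'$ in each part. It is a function of $(W',\mathcal D_t)$, and
$$\|\mu-c'\|_{S_t}\le\|\mu-c_W\|_{S_t}+C\eta\le C'\big(\|\mu-c_W\|_{S_t}+\mathrm{dist}_{S_t}(\mu)+\varepsilon_*\big).$$
The conditional mean is at least as accurate as $c'$ in mean square, so (8) concludes the proof. ∎

#### C.2.3 Proof of Proposition C.1

Let $T=\lceil C_4\Gamma m^{1/L}n\rceil$, where $C_4\ge2$ is chosen below. We show that $(L+1)T$ further curves halve the error, up to a multiple of $\xi$.

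**The first hint.** Fix a time $t_0$. Given $\mathcal D_{t_0}$, take the net of Lemma C.3 for $S_{t_0}$, and let $W_0$ be a point of it nearest to $\mu$. Then
$$e_{t_0}(W_0)\le\|\mu-W_0\|_{(t_0)}\le\xi.$$
Let $j\ge1$ be the least integer such that $W_0$ lies within $2^j\varepsilon_*$ of $\mathbb E[\mu\mid\mathcal D_{t_0}]$. Describe $W_0$ by $j$, with weight $2^{-j}$, and by its index in that ball. Since $n\varepsilon_*^2\ge1$, Lemma C.3 bounds the entropy of $W_0$ by
$$h_0\le nm\,\mathbb E[4^j\varepsilon_*^2]\le16\,nm\,(\xi+e_{t_0})^2.\tag{11}$$

**Removing the hint.** Apply Lemma C.5 $L$ times in succession. The entropies satisfy $h_{j+1}\le\Gamma+h_j/(2m^{1/L})$, and hence
$$h_j\le h_0m^{-j/L}+2\Gamma .$$
We also have $\Gamma/T\le1/n\le\xi^2$. Thus every $h_j/(Tm)$, and also $h_L/T$, is at most $h_0/(Tm)+2\xi^2$. We combine the $L$ error bounds and apply (9) to the last hint. By (11), this yields
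$$e_{t_0+(L+1)T}\le C\Big(\xi+\sqrt{h_0/(Tm)}\Big)\le C\Big(\xi+4\sqrt{n/T}\,(\xi+e_{t_0})\Big),$$
where $C$ does not depend on $C_4$. For $C_4$ large enough,
$$e_{t_0+(L+1)T}\le\tfrac12e_{t_0}+C'\xi .$$

Start from $e_0\le1$ and repeat this $\lceil\log_2\sqrt n\rceil\le\ell$ times. The final error is at most $n^{-1/2}+2C'\xi\le(1+2C')\xi$. The number of curves used is at most $\ell(L+1)T\le C_1\ell^4(nm)^{3/L}n$. ∎

#### C.2.4 Construction of the estimator

By discarding data, we may assume $N=\lceil Cn(nm)^\delta\rceil$. Then $\ell=O(\log(Cnm))$ and $3/L\le\delta/2$. The condition of Proposition C.1 therefore holds for all $n$ and $m$ once $C$ is large enough.

**Removing the prior.** A *rule* $g$ assigns to each value of $\mathcal D_N$ a function of $\mathbb B_1$ that is constant on the cells. The rules form a compact convex set of finite dimension. For each $\omega$, the function
$$\Psi(g,\omega)=\mathbb E_\omega\|g(\mathcal D_N)-\mu(I_{N+1})\|^2-C_2\,\mathrm{dist}_S(\mu)^2$$
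is convex and continuous in $g$. By Proposition C.1 and the minimax theorem, for every finite set of parameters some rule satisfies $\Psi\le C_2\varepsilon_*^2$ on that set. By compactness, one rule satisfies this inequality for all $\omega$.

**Returning to the original sample.** Given the sample and a test input, index the $N+1$ inputs by $S$ through a uniformly random bijection. Conditionally on the indexed family $(x_i)_{i\in S}$, the indices arrive in a uniformly random order, with the test input last.

Let $\Pi$ be the averaging operator on the coarsest partition of $\Theta$ into $2^j$ equal intervals for which $\sup_{f\in\mathcal G}\|f-\Pi f\|_S\le2\varepsilon_*$. Such a partition exists, because $\mathcal G$ has a finite $\varepsilon_*$-net.

Replace each observation $(\theta,y(\theta))$ by the cell of $\theta$ and an independent random sign with mean $y(\theta)$. Conditionally on $(x_i)_{i\in S}$, this is exactly the finite problem above. The law $\omega_i$ is that of $\Pi\mathsf Y$ given $\mathsf X=x_i$, so $\mu=\Pi f_\rho$. We predict with the rule just obtained.

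Since $\Pi$ is an orthogonal projection, both $\|f_\rho-\mu\|_S$ and $\mathrm{dist}_S(\mu)$ are at most $\mathrm{dist}_S(f_\rho)+2\varepsilon_*$. The conditional risk is thus at most $C(\mathrm{dist}_S(f_\rho)^2+\varepsilon_*^2)$. We conclude by taking expectations, because
$$\mathbb E\,\mathrm{dist}_S(f_\rho)^2\le\inf_{f\in\mathcal G}\|f-f_\rho\|_{\rho_{\mathsf X}}^2 .$$
Averaging the prediction over the auxiliary randomness gives a deterministic estimator whose risk is no larger.

**Measurability.** We may replace $\mathcal G$ by the countable subclass of Assumption 2.1. This preserves (7), and it preserves the approximation error by dominated convergence. The partition is then a measurable function of the inputs. For a fixed rule, $\sup_\omega\Psi(g,\omega)$ is a supremum over $f\in\mathcal G$ of continuous functions of $(f(x_i))_{i\in S}$, so it is measurable too. We select the first rule with rational values, in a fixed enumeration, for which this supremum is at most $(C_2+1)\varepsilon_*^2$. ∎

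### C.3 Proof of the corollaries

*Proof of Corollary 4.1.* Take $\kappa=1/(10\sqrt A)$. Lemma C.1, together with Lemma C.2 applied to the pair $(nm,1)$, gives
$$\varepsilon_\kappa(400n,m)^2\le20\big(\mathcal M_A(n,\infty)+\mathcal M_A(nm,1)\big).$$
Theorem 4.2 for the pair $(400n,m)$ yields the first inequality.

For the second one, note that $\mathcal M_C(N,\infty)\le\mathcal M_A(n,m)$ when $C\ge A$. The definition of the critical radius gives $\varepsilon_\kappa(400nm,1)\le\varepsilon_\kappa(400n,m)$. It remains to apply Theorem 4.2 to the pair $(400nm,1)$, and then Theorem 4.1. ∎

*Proof of Corollary 4.2.* For $\sqrt n\le n'\le400n$, the hypotheses give
$$\varepsilon_\kappa(n',m)^2=n^{o(1)}\big((n')^{-2/(2+a)}+(n'm)^{-2/(2+b)}\big).$$
The lower bounds follow from Theorem 4.1. For the upper bound, fix a small $\delta'>0$. Apply Theorem 4.2 with $n'=\lfloor n^{1-\delta'}\rfloor$ and with $\delta'/(2+2\zeta)$ in place of $\delta$. For large $n$, the required sample size is at most $n$. The bound obtained is at most $n^{-r+\delta'+o(1)}$, since $r\le1$. The last claim also uses $\mathcal M_\infty\le\mathcal M_A$. ∎

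### C.4 Proof of Proposition 4.1

Let $d=4k^2$ and $\mathcal X=[d]$. Divide $[1/2,1]$ into $d$ equal intervals. For $w\in[-1,1]^d$, let $f_w(x)$ equal $w_x/2$ on $[0,1/2)$, and $w_j/(2\sqrt k)$ on the $j$-th interval. Let $\mathcal G$ consist of these maps.

With full observation, average the outputs over the sample and over the $j$-th interval, and multiply by $2\sqrt k$. This estimates each $w_j$ with mean squared error at most $4k/n$. The plug-in estimator has risk at most $k/n$.

With one measurement per curve, the problem is linear regression in dimension $d$ with i.i.d. data and responses in $[-1,1]$. For any such problem, the estimator of Forster and Warmuth (2002) has expected excess risk at most $2d/n$.

Finally, let $n=k^2$ and $m=k$. Take $\mathsf X$ uniform and $w\in\{\pm1\}^d$. On $[0,1/2)$, let $\mathsf Y$ be a single random sign with mean $w_{\mathsf X}/2$. On $[1/2,1]$, use independently the construction of Lemma C.2. In the limit of small cells, flipping $w_j$ changes the law of the sample by a relative entropy of at most
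$$\frac43\cdot\frac nd+\frac43\cdot\frac{nm}{2d}\cdot\frac1k=\frac12 .$$
The total variation distance is then at most $1/2$. The flip moves $f_w(j)$ by at least $1/\sqrt2$, so (6) gives the lower bound $1/16$. ∎

### C.5 Proof of Proposition 4.2

For every $d$, Brukhim et al. (2022, proof of Theorem 2) construct a finite nonempty set $B$ of words of length $d$ with two properties. First, for every word and every coordinate, another word of $B$ differs from it at exactly that coordinate. Second, $B$ has Natarajan dimension one: no projection of $B$ on two coordinates contains a product of two pairs of distinct letters.

Take $d=2N$ and $\mathcal X=[d]$. Encode the letters as distinct Rademacher functions multiplied by $1/2$, so that any two are at distance $1/\sqrt2$. This turns $B$ into a class $\mathcal G$.

In a cube, each $y_j^\pm$ is within $\kappa s\le1/10$ of exactly one letter, and the letters for $y_j^+$ and $y_j^-$ differ. By the second property and Lemma A.1, every cube has size one. Thus $D_\kappa\le1$. Since $H\le\log|\mathcal G|$, the bound on $\varepsilon_\kappa$ follows.

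Now draw $f$ uniformly from $\mathcal G$, let $\mathsf X$ be uniform, and let $\mathsf Y=f(\mathsf X)$. With probability at least $1/2$, the test input is absent from the sample. Given all the other coordinates of $f$, its letter is uniform on at least two values, so its conditional variance is at least $1/8$. The Bayes risk is therefore at least $1/16$. ∎

## D PROOFS FOR SECTION 5

By Corollary 4.2, it suffices to find the orders of $H$ and of $D_\kappa$ for $\kappa\in[0,1/10]$. We use three classical facts.

- An ellipsoid with semi-axes $O(j^{-1/b})$ has metric entropy $O(\varepsilon^{-b})$.
- A bounded $\alpha$-Hölder ball on $[0,1]^q$ has metric entropy $O(\varepsilon^{-q/\alpha})$ in supremum norm (Kolmogorov and Tikhomirov, 1959).
- For $d\geq 8$, the set $\{\pm1\}^d$ contains $2^{d/8}$ points at mutual Hamming distances at least $d/8$ (Varshamov–Gilbert). The ratios of their Euclidean distances are below $4$, as Definition 3.1 requires.

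### D.1 Proof of Proposition 5.1

For a probability $\nu$, let $\lambda_j(\nu)$ be the eigenvalues of the integral operator of $k$ on $\mathsf L^2(\nu)$, in decreasing order. The functions $e_j$ are uniformly bounded, so removing the first $t$ terms of $k$ leaves an operator of trace $O(t^{1-2\alpha/q})$. It follows that $\lambda_j(\nu)=O(j^{-2\alpha/q})$, uniformly in $\nu$.

**Upper bound on $H$.** For $\|\cdot\|_\nu$, the class is an ellipsoid with semi-axes $R\lambda_j(\nu)^{1/2}l^{-\beta}=O((jl)^{-1/b})$, where $b=\max\{q/\alpha,1/\beta\}$. There are $O(t\log t)$ pairs $(j,l)$ with $jl\le t$. Hence $H(\varepsilon)=O(\varepsilon^{-b'})$ for every $b'>b$.

**Upper bound on $D_\kappa$.** Given a cube, let $w_j$ be the unit vector in the direction of $y_j^+-y_j^-$. For $\sigma$ uniform, set
$$\psi_j(x)=\mathbb E_\sigma\big[\sigma_j\langle f_\sigma(x),w_j\rangle\big].$$
Bessel's inequality for the orthonormal variables $\sigma_j$ gives $\sum_j\|\psi_j\|_{\mathcal H_k}^2\le R^2$. Apply it also to the errors $f_\sigma(x_i)-y_i^{\sigma_i}$. This shows that the matrix $(\psi_j(x_i))_{i,j\in[d]}$ is within Frobenius distance $\kappa s\sqrt d$ of a diagonal matrix with diagonal entries at least $s/2$.

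Let $\nu$ be uniform on $x_1,\dots,x_d$, and let $t=\lfloor d/2\rfloor$. The evaluation map $\mathcal H_k\to\mathbb R^d$ has singular values $(d\lambda_j(\nu))^{1/2}$. So the same matrix is within Frobenius distance $R(d\lambda_{t+1}(\nu))^{1/2}$ of a matrix of rank at most $t$. By the Eckart–Young theorem,
$$\frac s2\sqrt{\frac d2}\le\kappa s\sqrt d+R\sqrt{d\,\lambda_{t+1}(\nu)} .$$
Thus $s=O(d^{-\alpha/q})$. Since $\varepsilon\le s\le\gamma$, we get $D_\kappa(\varepsilon)=O(\varepsilon^{-q/\alpha})$.

**Lower bounds.** Take a grid of order $h^{-q}$ disjoint smooth bumps in $x$, of width $h$ and height a small multiple of $h^\alpha$. Their signed sums, viewed as maps that are constant in $\theta$, belong to $\mathcal G$. The centers of the bumps, with an anchor outside their supports, form a cube with $\kappa=0$ and $s=\gamma\asymp h^\alpha$. Hence $D_0(\varepsilon)\gtrsim\varepsilon^{-q/\alpha}$.

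The Varshamov–Gilbert bound, with $\nu$ uniform on the centers, gives $H(\varepsilon)\gtrsim\varepsilon^{-q/\alpha}$. The same construction with bumps in $\theta$ that do not depend on $x$ gives $H(\varepsilon)\gtrsim\varepsilon^{-1/\beta}$. The orders are therefore $a=q/\alpha$ and $b=\max\{q/\alpha,1/\beta\}$. ∎

### D.2 Proof of Proposition 5.2

Write $f_g$ for the map associated with $g$. We have $\|f_g(x)-f_{g'}(x')\|^2=\frac14|g(x)-g'(x')|$. The entropy of the Hölder ball then gives $H(\varepsilon)=O(\varepsilon^{-2q/\alpha})$. By Lemma A.1, the inputs of a cube are separated by a multiple of $s^{2/\alpha}$, so $d=O(s^{-2q/\alpha})$.

We next bound the height of a cube from below. Let $\sigma$ and $\sigma'$ differ only in their first coordinate. Then $f_\sigma(x_1)-f_{\sigma'}(x_1)=\pm\frac12\mathbf 1_E$ for an interval $E$ with $\frac12|E|^{1/2}\ge\frac45s$. This difference is within $s/5\le|E|^{1/2}/8$ of a function bounded by $\gamma$. Hence $\gamma\ge3/8$. Since $q\ge\alpha$, we obtain
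$$D_\kappa(\varepsilon)=O\Big(\sup_{s\ge\varepsilon}s^{2-2q/\alpha}\Big)=O(\varepsilon^{2-2q/\alpha}).$$

Conversely, take of order $h^{-q}$ points $x_0,x_1,\dots,x_d$ at mutual distances greater than $2h$, and let
$$g_\sigma(x)=\frac12+\frac12\sum_{j\in[d]}\sigma_j\big(h^\alpha-|x-x_j|^\alpha\big)_+ .$$
These functions give a cube with $\kappa=0$, $s=h^{\alpha/2}/2$ and $\gamma=1/2$. Hence $D_0(\varepsilon)\gtrsim\varepsilon^{2-2q/\alpha}$. The Varshamov–Gilbert bound, with $\nu$ uniform on $x_1,\dots,x_d$, gives $H(\varepsilon)\gtrsim\varepsilon^{-2q/\alpha}$. The orders are therefore $a=2q/\alpha-2$ and $b=2q/\alpha$. ∎
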